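# Asymptotic Composite Estimation and the Sharp Dimension Threshold for Root-$n$ Inference in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of one coefficient in a linear quantile regression with $n$ observations and $d\le n$ sub-Gaussian covariates, without sparsity. The conditional error density is bounded below at zero and is Hölder smooth of order $s\ge 1/2$. It may otherwise depend on the covariates in any way. When $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the minimax rate is shown to be
$$n^{-1/2}+\Big(\frac{d}{n\log n}\Big)^{(s+1)/2}.$$
An estimator that is uniformly asymptotically normal at rate $\sqrt n$ exists if and only if $d=o(n^{s/(s+1)}\log n)$. The rate is attained by a polynomial-time composite estimator, obtained by regressing one-step estimators on two model-independent parameters. The lower bound requires the constant defining the model class to be large enough, and it holds even for a correctly specified model with a known design distribution.

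## 1. INTRODUCTION

Combining estimators to cancel bias goes back to the jackknife (Quenouille, 1956; Schucany, Gray and Owen, 1971). Lin, Li, Wang and Zhu (2013) gave this idea a general form. They compute initial estimators at several values of a *model-independent parameter*, regress them on the leading term of their asymptotic representation, and take the intercept. Their first example is linear quantile regression in fixed dimension. There the initial estimators are already root-$n$ consistent, so composition can improve only the limiting variance.

Bias becomes the main obstacle when the dimension $d$ grows. Standard sufficient conditions for asymptotic normality of a regression quantile require $d^3=o(n)$, up to logarithms (Welsh, 1989; He and Shao, 2000; Pan and Zhou, 2021). Smoothing relaxes this to $d^{8/3}=o(n)$ (He, Pan, Tan and Zhou, 2023). A bias of order $d/n$ appears in fitted quantiles (Bai, Mei, Wang and Xiong, 2021) and in the empirical distribution of residuals (Portnoy, 1986; Mammen, 1996). Such a bias matters once $d$ reaches $\sqrt n$.

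For smooth problems this barrier can be passed. Lin, Su, Mou, Ding and Wainwright (2024) do so for smooth $Z$-estimators by the jackknife. Koltchinskii and Zhilova (2021) and Koltchinskii and Li (2023) obtain the rate $n^{-1/2}+(d/n)^{m/2}$ for a known functional of smoothness $m$, the latter by combining plug-in estimators with different sample sizes. Related corrections have been developed for treatment models (Zhang, Liu and Zhang, 2026) and for quantile panels (Arellano, Higgins and Weidner, 2026). In quantile regression, the smooth function to be inverted is unknown and is observed through a discontinuous score.

Two questions therefore arise. How large a dimension can composition handle in quantile regression? Can any other method handle more? We answer both for sub-Gaussian covariates and conditional error densities that are bounded below at zero and have Hölder smoothness $s\ge1/2$. The conditions are (C1)–(C3) in Section 4.

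1. (*Bias reduction*) Whenever $d=o(n)$, a composite estimator of any one coefficient has the classical Bahadur representation, with an additional error of order $[d/\{n\log(n/d)\}]^{(s+1)/2}$. Only an upper bound on $s$ has to be known.

2. (*Optimality*) For $d\le n^{1-\epsilon}$ and a large enough class constant, no estimator has a better rate. The bounds match, including the logarithm.

3. (*Sharp threshold*) Over such a class, with $d\le n$, root-$n$ consistency is possible exactly when $d=O(n^{s/(s+1)}\log n)$. Asymptotic normality at that rate is possible exactly when $d=o(n^{s/(s+1)}\log n)$. Under the customary assumption of a Lipschitz density, the threshold is $\sqrt n\log n$.

We know of no earlier result showing that, in this model, a growth condition stronger than $d=o(n)$ is necessary for every estimator.

Section 2 gives two motivating examples. Section 3 constructs the estimator, and Section 4 states its properties and the lower bound. All proofs are in the Appendix.

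## 2. MOTIVATING EXAMPLES AND ASYMPTOTIC REPRESENTATION

Fix $\tau\in(0,1)$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$Y=X^T\beta+\varepsilon,\qquad E\big[X\{\tau-I(\varepsilon\le0)\}\big]=0. \tag{2.1}$$
This holds if the conditional $\tau$-quantile of $Y$ is $X^T\beta$. It also defines the population regression quantile when that quantile is not linear. Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional distribution function and density of $\varepsilon$, and let $J=E\{f(0|X)XX^T\}$.

The target is $a^T\beta$ for a given unit vector $a$. In fixed dimension, the error of the ordinary regression quantile (Koenker and Bassett, 1978) is $\Lambda_n+o_p(n^{-1/2})$, where
$$\Lambda_n=\frac1n\sum_{i=1}^n a^TJ^{-1}X_i\{\tau-I(\varepsilon_i\le0)\}. \tag{2.2}$$
We want to preserve this representation as $d$ grows. The two examples below are informal and are not used in the proofs.

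*Example 1 (One-step correction).* Let $b$ be an initial estimator with Euclidean error of order $(d/n)^{1/2}$. A Newton step on fresh data has conditional mean
$$b-J^{-1}E\big[X\{F(X^T(b-\beta)|X)-\tau\}\,\big|\,b\big].$$
The step cancels the linear term in $b-\beta$, but the quadratic term leaves a bias of order $d/n$.

Now let $b$ be an average of $k$ independent initial estimators. The expectation of any polynomial in $b$ is a polynomial in $1/k$, and $k$ is a model-independent parameter. Regression on powers of $1/k$ can thus remove the bias that the fluctuation of $b$ creates in the Taylor polynomial of $F$. A Taylor remainder of order $(d/n)^{(s+1)/2}$ is left. $\square$

*Example 2 (Intercept with independent errors).* Let $X=(1,Z^T)^T$, with $Z$ standard normal and independent of $\varepsilon$. After the slopes are estimated, the residual of a new observation contains an extra normal error with variance of order $d/n$. Estimating the intercept is then a deconvolution problem, as El Karoui and Purdom (2018) observed for the error distribution.

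Normal deconvolution resolves features down to the scale $h=\{d/(n\log n)\}^{1/2}$. Finer features can move a quantile by about $h^{s+1}$. This suggests that the remainder in Example 1 can be reduced by a logarithmic factor, and by no more. $\square$

## 3. ASYMPTOTIC COMPOSITE ESTIMATION

### 3.1 Two Regressions on Model-Independent Parameters

Suppose that estimators are indexed by distinct positive numbers $m_1,\dots,m_L$, and that we fit a polynomial of degree $L-1$ in $1/m$ through them. Its intercept gives the $l$th estimator the weight $\prod_{i\ne l}m_l/(m_l-m_i)$. We use this construction twice, with weights
$$w_k=\prod_{\substack{1\le i\le p\\ i\ne k}}\frac{k}{k-i}\quad(1\le k\le p),\qquad v_l=\prod_{\substack{1\le i\le L\\ i\ne l}}\frac{L+l}{l-i}\quad(1\le l\le L).$$
By Lagrange interpolation,
$$\sum_k w_kk^{-j}=I(j=0)\quad(0\le j<p),\qquad \sum_l v_l(L+l)^{-j}=I(j=0)\quad(0\le j<L). \tag{3.1}$$
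Moreover,
$$\sum_l|v_l|\le\frac{(2L)^{L-1}2^{L-1}}{(L-1)!}\le 11^L. \tag{3.2}$$

### 3.2 Estimation

Choose an integer $p\ge1$ and a constant $A>0$. Put
$$\rho=\Big(\frac{d+\log n}{n}\Big)^{1/2},\qquad L=\Big\lfloor\frac{\log(1/\rho)}{20}\Big\rfloor,\qquad h=\frac{A\rho}{\sqrt L}.$$
We assume $d=o(n)$, so that $\rho\to0$ and $L\to\infty$, and we take $n$ large.

Fix an even real Schwartz function $K$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $\bar K(t)=\int_{-\infty}^tK(u)\,du$. For a set $\mathcal B$ of observations, define a smoothed score in the manner of Horowitz (1998):
$$\Psi_{\mathcal B}(b)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}X_i\Big\{\bar K\Big(\frac{X_i^Tb-Y_i}{h}\Big)-\tau\Big\}.$$

**(1) Pilot estimators.** Let $n_0=\lfloor n/L\rfloor$, and let $\hat\beta$ be an ordinary regression quantile computed from the first $n_0$ observations. From the next $n_0$ observations compute the estimator of Powell (1991),
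$$\hat J=\frac1{2n_0\rho^{1/2}}\sum_{i=n_0+1}^{2n_0}X_iX_i^T\,I\big(|Y_i-X_i^T\hat\beta|\le\rho^{1/2}\big).$$
If $\hat J$ is singular, $\hat J^{-1}$ denotes its pseudoinverse.

**(2) Composition over the number of averaged estimators.** We define estimators of stages $0,1,\dots,T$, with $T=4p+3$, from disjoint blocks of a common size. The stage-0 estimator is $\hat\beta$.

To form a stage-$(t+1)$ estimator, take $p$ stage-$t$ estimators $b_1,\dots,b_p$ built from disjoint sets of blocks, and one further block $\mathcal B$. Writing $\bar b_S=|S|^{-1}\sum_{i\in S}b_i$, set
$$b^{\rm new}=\sum_{k=1}^pw_k\binom pk^{-1}\sum_{\substack{S\subset\{1,\dots,p\}\\|S|=k}}\big\{\bar b_S-\hat J^{-1}\Psi_{\mathcal B}(\bar b_S)\big\}. \tag{3.3}$$
We call $\mathcal B$ the *last block* of $b^{\rm new}$. A stage-$T$ estimator uses $N=1+p+\dots+p^{T-1}$ blocks.

**(3) Composition over the block size.** Let $g=\lfloor(n-2n_0)/(2LN)\rfloor$. Arrange $n'=2LNg$ of the remaining observations on a circle, in $2LN$ groups of size $g$. Cut the circle into $N$ arcs of $2L$ groups each.

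For $1\le l\le L$, use the first $L+l$ groups of each arc as a block, and compute the stage-$T$ estimator. Let $\hat\beta_l$ be its average over the $2LN$ rotations of the circle. The composite estimator is
$$\tilde\beta=\sum_{l=1}^Lv_l\hat\beta_l. \tag{3.4}$$

Formula (3.3) has the form proposed by Lin et al. (2013): it is a weighted sum of initial estimators, each corrected by an estimated Bahadur term. For fixed $p$, steps (2) and (3) take $O(ndL^2)$ arithmetic operations and evaluations of $\bar K$.

## 4. THEORETICAL PROPERTIES AND OPTIMAL RATES

Fix $s\ge1/2$ and $\kappa\ge1$. Let $\mathcal P=\mathcal P_d(s,\kappa)$ be the class of laws of $(X,Y)$ that satisfy the following conditions.

- **(C1)** For every unit vector $u$ and every $q\ge2$, $\;E(u^TX)^2\ge1/\kappa$ and $(E|u^TX|^q)^{1/q}\le\kappa\sqrt q$.

- **(C2)** For every $x$, $f(0|x)\ge1/\kappa$. With $s_0=\lceil s\rceil-1$, the derivatives of $f(\cdot|x)$ of orders $0,\dots,s_0$ are bounded by $\kappa$, and
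$$|f^{(s_0)}(t|x)-f^{(s_0)}(t'|x)|\le\kappa|t-t'|^{s-s_0}\quad\text{for all }t,t'.$$

- **(C3)** Model (2.1) holds for some $\beta\in\mathbb R^d$.

No regularity of $f(t|x)$ in $x$ is assumed beyond measurability. The eigenvalues of $J$ lie in $[\kappa^{-2},2\kappa^3]$, and convexity of the check loss then shows that $\beta$ is identified. Define
$$\sigma^2=E\big[(a^TJ^{-1}X)^2\{\tau-I(\varepsilon\le0)\}^2\big].$$
Let $\hat\sigma^2$ be the average of $(a^T\hat J^{-1}X_i)^2\{\tau-I(Y_i\le X_i^T\hat\beta)\}^2$ over the $n'$ observations on the circle.

**Theorem 4.1.** *Let $1/2\le s\le p$ and $d=o(n)$. There is a constant $A_0(\kappa,p)$ such that, for any fixed $A\ge A_0$,*
$$a^T(\tilde\beta-\beta)=\Lambda_n+o_p(n^{-1/2})+O_p\bigg[\Big\{\frac{d}{n\log(n/d)}\Big\}^{(s+1)/2}\bigg]$$
*uniformly over $\mathcal P$ and over deterministic unit vectors $a$. If $d=o(n^{s/(s+1)}\log n)$, then, with the same uniformity,*
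$$\sqrt n\,a^T(\tilde\beta-\beta)/\hat\sigma\ \stackrel{\mathcal D}{\longrightarrow}\ N(0,1).$$

**Remark 4.1.**

(a) *Variance and adaptation.* The leading term is that of the ordinary regression quantile in fixed dimension, so removing the bias does not increase the limiting variance. The estimator depends neither on $a$ nor on $s\in[1/2,p]$.

(b) *The two compositions.* The first removes a Taylor polynomial of fixed degree. The second has growing order and produces the logarithmic gain. Gains from polynomials of logarithmic degree are familiar in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

(c) *Constants.* The values of $T$, $L$ and $A$ were chosen to keep the proof short. We make no claim about finite-sample performance.

The next theorem shows that the additional error cannot be avoided.

**Theorem 4.2.** *Let $s\ge1/2$. There are positive constants $\kappa_0,c,C$, depending only on $s$ and $\tau$, for which the following holds when $\kappa\ge\kappa_0$, $n$ is large and $(\log n)^2\le d\le n$.*

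*Let $X=(V,Z^T)^T$, where $V$ has any law on $\{-1,1\}$ and $Z\sim N(0,I_{d-1})$ is independent of $V$. Put*
$$\delta=c\Big(\frac d{n\log n}\Big)^{(s+1)/2}.$$
*There are two priors on $\mathcal P$, with $\beta_1=0$ under the first and $\beta_1=\delta$ under the second, whose marginal laws for the whole sample are within total variation distance $C/n$. Every law in their supports has this design, satisfies $P(\varepsilon\le0|X)=\tau$, and has $\varepsilon$ independent of $Z$ given $V$.*

**Remark 4.2.**

(a) *Special cases.* If $V\equiv1$, the errors are independent of the covariates and $\beta_1$ is the intercept. If $V$ is a random sign, $\beta_1$ is a treatment coefficient in a randomized experiment with one error law in each arm. Correctly specified mean regression has no such obstruction: under (C1) and bounded conditional variances, least squares is root-$n$ consistent for each coefficient whenever $d=o(n)$.

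(b) *Related constructions.* Oscillating alternatives are classical in deconvolution (Carroll and Hall, 1988; Fan, 1991). Oscillations along a hidden Gaussian direction appear in Bruna, Regev, Song and Tang (2021). Here the covariates that create the blur are observed. The proof shows that they do not help, because the posterior of their coefficients stays spread out.

Together the two theorems determine the rate and the threshold.

**Theorem 4.3.** *Let $s\ge1/2$, $\kappa\ge\kappa_0$ and $d=d_n\le n$, and let $a=a_n$ be unit vectors.*

*(1) If $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the minimax rate for $a^T\beta$ over $\mathcal P$ is*
$$\psi_n=n^{-1/2}+\Big(\frac d{n\log n}\Big)^{(s+1)/2}.$$
*That is, the estimator of Theorem 4.1 has error $O_p(\psi_n)$ uniformly over $\mathcal P$, and for some $c'>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\big(|\hat\theta-a^T\beta|\ge c'\psi_n\big)\ge\frac13 .$$

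*(2) An estimator with error $O_p(n^{-1/2})$ uniformly over $\mathcal P$ exists if and only if $d=O(n^{s/(s+1)}\log n)$.*

*(3) An estimator $\hat\theta$ such that $\sqrt n(\hat\theta-a^T\beta)/\sigma_n(P)$ converges in law to $N(0,1)$ uniformly over $\mathcal P$, for some uniformly bounded $\sigma_n(P)>0$, exists if and only if $d=o(n^{s/(s+1)}\log n)$.*

**Remark 4.3.** The threshold is $n^{1/2}\log n$ for a Lipschitz density and $n^{2/3}\log n$ for a density with a Lipschitz derivative. Its exponent tends to one as $s$ grows.

Two cases are left open. We do not treat $s<1/2$. When $d=n^{1-o(1)}$ and $d=o(n)$, our upper and lower bounds differ by the factor $\{\log n/\log(n/d)\}^{(s+1)/2}$. This gap does not affect parts (2) and (3).

## APPENDIX: PROOFS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. For a random vector $W$, put
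$$\|W\|_q=(E|W|^q)^{1/q},\qquad \|W\|_*=\sup_{|u|=1}\|u^TW\|_2 .$$
Constants $C$ do not depend on $n$, $d$, $a$ or the law in $\mathcal P$. A subscript $q$ indicates dependence on the moment order. Throughout, $n$ is large. Since $s\ge1/2$, (C2) implies that $f(\cdot|x)$ is $\tfrac12$-Hölder with constant $2\kappa$.

### A.1 Three Lemmas

**Lemma A.1.** *With probability tending to one, uniformly over $\mathcal P$,*
$$|\hat\beta-\beta|\le\rho^{1/2},\qquad\|\hat J-J\|\le C\rho^{1/4},\qquad\|\hat J^{-1}\|\le2\kappa^2. \tag{A.1}$$

*Proof.* Let $M(e)$ be the expected difference between the check losses at $\beta+e$ and at $\beta$. Let $\hat M(e)$ be its version on the first pilot sample. By (C1)–(C3),
$$M(e)=E\int_0^{X^Te}\{F(t|X)-\tau\}\,dt=\tfrac12e^TJe+O(|e|^{5/2}).$$
Hence $M(e)\ge\rho/C$ when $|e|=\rho^{1/2}$.

The check loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
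$$E\sup_{|e|\le\rho^{1/2}}|\hat M(e)-M(e)|\le C\rho^{1/2}(d/n_0)^{1/2}\le C\rho^{3/2}\sqrt L=o(\rho).$$
So with probability tending to one, $\hat M>0$ on the sphere $|e|=\rho^{1/2}$. Convexity and $\hat M(0)=0$ give the first bound.

On that event, Hölder continuity of $f$ and (C1) give $\|E(\hat J|\hat\beta)-J\|\le C\rho^{1/4}$. Given $\hat\beta$, the vectors $X_iI(|Y_i-X_i^T\hat\beta|\le\rho^{1/2})$ are i.i.d. and satisfy the upper moment bound in (C1). For $n_0\ge d$ such vectors, the sample second-moment matrix has expected operator-norm error at most $C(d/n_0)^{1/2}$ (Vershynin, 2012, Remark 5.40). Therefore
$$\|\hat J-E(\hat J|\hat\beta)\|=O_p(\rho^{1/2}\sqrt L)=o_p(\rho^{1/4}).$$
This proves the second bound, and the third follows from it. $\square$

Define the population score $\Psi(e)=E\Psi_{\mathcal B}(\beta+e)$.

**Lemma A.2.** *We can write*
$$\Psi(e)=\Psi(0)+J_he+\sum_{j=2}^{\lceil s\rceil}D_j[e,\dots,e]+R(e),$$
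*where each $D_j$ is $j$-linear with $\|D_j\|\le C$, and the following statements hold.*

*(i) $|\Psi(0)|\le Ch^{s+1}$, $\;\|J_h-J\|\le Ch^{1/2}$ and $|\Psi(e)-\Psi(0)-J_he|\le C|e|^{3/2}$.*

*(ii) $|R(e)|\le C|e|^{s+1}$, $\;\|\nabla R(e)\|\le C|e|^s$ and*
$$\|\nabla R(e+e')-\nabla R(e)\|\le C(|e|+|e'|)^{s-1/2}|e'|^{1/2}.$$

*(iii) $R=R_1+R_2$, where $R_1$ is a polynomial map of degree less than $L$ with $R_1(0)=0$, and*
$$|R_2(e)|\le Ch^{s+1}\frac{(\kappa\sqrt{2L}\,|e|/h)^L}{L!}.$$

*Proof.* Put $F_h(t|x)=\int F(t-hu|x)K(u)\,du$. Then
$$\Psi(e)=E\big[X\{F_h(X^Te|X)-\tau\}\big].$$
Expand $F_h(\cdot|x)$ at zero to degree $p_0=\lceil s\rceil$, and call the remainder $r(\cdot|x)$. This gives the decomposition, with $J_h=E\{F_h'(0|X)XX^T\}$ and $R(e)=E\{Xr(X^Te|X)\}$.

It suffices to prove the corresponding scalar bounds. They pass to the vector bounds by testing against unit vectors and applying Hölder's inequality and (C1). We omit $x$ from the notation.

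The function $F_h'$ satisfies the derivative and Hölder bounds of (C2), multiplied by $\int|K|$. The kernel integrates to one and all its moments of positive order vanish. Thus $|F_h(0)-F(0)|\le Ch^{s+1}$ and $|F_h'(0)-f(0)|\le Ch^{1/2}$. With (C3), this proves (i) and the bounds on $D_j$.

If $s\le1$, then $r'$ is $s$-Hölder. If $s>1$, then $|r''(t)|\le C|t|^{s-1}$. In both cases
$$|r'(t+t')-r'(t)|\le C(|t|+|t'|)^{s-1/2}|t'|^{1/2}.$$
Since $r(0)=r'(0)=0$, this proves (ii).

Finally,
$$F_h^{(p_0+1)}(t)=\frac1h\int\big\{F^{(p_0)}(t-hu)-F^{(p_0)}(t)\big\}K'(u)\,du$$
is bounded by $Ch^{s-p_0}$, and its Fourier transform is supported in $[-1/h,1/h]$. By Bernstein's inequality, each differentiation multiplies the supremum norm of such a function by at most $1/h$. For $L>p_0$ we therefore have $|r^{(L)}|=|F_h^{(L)}|\le Ch^{s+1-L}$, with $C$ independent of $L$.

Expand $r$ to degree $L-1$. For unit $u$, the Cauchy–Schwarz inequality gives $E|u^TX||X^Te|^L\le C(\kappa\sqrt{2L}|e|)^L$, and (iii) follows. $\square$

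For nonempty $S\subset\{1,\dots,p\}$, let $c_S=w_{|S|}/\binom p{|S|}$, so that $\sum_Sc_S=1$. Write $(k)_j=k(k-1)\cdots(k-j+1)$. The next lemma is the classical exactness of the generalized jackknife on polynomials.

**Lemma A.3.** *For any vectors $e_1,\dots,e_p$ and any $j$-linear map $D$ with $1\le j\le p$,*
$$\sum_Sc_SD[\bar e_S,\dots,\bar e_S]=\frac1{(p)_j}\sum_{i_1,\dots,i_j\ {\rm distinct}}D[e_{i_1},\dots,e_{i_j}].$$

*Proof.* On the left side, a term with $b$ distinct indices has coefficient $\sum_kw_kk^{-j}(k)_b/(p)_b$. The expression $k^{-j}(k)_b$ is a polynomial in $1/k$ of degree at most $j-1$, with constant term $I(b=j)$. Now apply (3.1). $\square$

### A.2 Proof of Theorem 4.1

We condition on the pilot samples and assume (A.1). Note that $n^{-1/2}\le\rho$ and $h\le\rho$. Put
$$B=I_d-\hat J^{-1}J_h,\qquad\nu=n^{-1/2}+\rho^{s+1}.$$
Then $\|B\|\le C\rho^{1/4}$. In Steps 1–3 we fix a rotation and a block size $m=(L+l)g$, which lies in $[n/(4N),n]$. The bounds are uniform in both choices.

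**Step 1: the error recursion.** Let $\xi_i=\hat J^{-1}X_i\{\tau-I(\varepsilon_i\le0)\}$. These vectors are i.i.d. and centered. Write $\bar\xi_{\mathcal B}$ for their mean over $\mathcal B$, and $\bar\xi_{(M)}$ for a mean of $M$ of them. Define
$$\zeta(e)=-\hat J^{-1}\{\Psi_{\mathcal B}(\beta+e)-\Psi(e)\}-\bar\xi_{\mathcal B}.$$
This is the centered block average of
$$-\hat J^{-1}X_i\big\{\bar K((X_i^Te-\varepsilon_i)/h)-I(\varepsilon_i\le0)\big\}.$$

The summands of both averages have uniformly sub-Gaussian one-dimensional marginals. A union bound over a $\tfrac12$-net of the unit sphere gives, for all $q\ge2$, $M\ge m$ and $e$,
$$\|\bar\xi_{(M)}\|_q\le C_1\Big(\frac{d+q}n\Big)^{1/2},\qquad\|\zeta(e)\|_q\le C_q\rho. \tag{A.2}$$
Here $C_1$ depends only on $\kappa$ and $p$.

Because $f$ is bounded,
$$E\big[\{\bar K((t-\varepsilon)/h)-I(\varepsilon\le0)\}^2\,\big|\,X\big]\le C(|t|+h).$$
Consequently
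$$\|\zeta(e)\|_*^2\le C(|e|+h)/n,\qquad\|\zeta(e)\|_2^2\le C\rho^2(|e|+h). \tag{A.3}$$

Let $e^{(t)}$ be the error of a stage-$t$ estimator. Let $e_1,\dots,e_p$ be its independent copies used in (3.3), and let $\bar e$ be their mean. They are independent of $\mathcal B$. With $\Gamma(e)=e-\hat J^{-1}\Psi(e)$,
$$e^{(t+1)}=\bar\xi_{\mathcal B}+\sum_Sc_S\{\Gamma(\bar e_S)+\zeta(\bar e_S)\}. \tag{A.4}$$

Lemma A.2(i) gives $|\Gamma(e)|\le C(\rho^{3/2}+\rho^{1/4}|e|+|e|^{3/2})$. Starting from $|e^{(0)}|\le\rho^{1/2}$, we obtain $\|e^{(1)}\|_q\le C_q\rho^{3/4}$ for every $q$, and then
$$\|e^{(t)}\|_q\le C_q\rho\qquad(2\le t\le T). \tag{A.5}$$

For $t\ge2$ it follows that $\|\Gamma(\bar e_S)\|_3\le C\rho^{5/4}$. By (A.2) and (A.3), also
$$\|\zeta(\bar e_S)\|_3\le\|\zeta(\bar e_S)\|_2^{1/2}\|\zeta(\bar e_S)\|_6^{1/2}\le C\rho^{5/4}.$$
Thus an estimator of stage $t\ge3$ with last block $\mathcal B$ satisfies
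$$\|e^{(t)}-\bar\xi_{\mathcal B}\|_3\le C\rho^{5/4}. \tag{A.6}$$

**Step 2: the first composition.** By Lemmas A.2 and A.3, (A.4) can be written as
$$e^{(t+1)}=\bar\xi_{\mathcal B}-\hat J^{-1}\Psi(0)+B\bar e-\hat J^{-1}\sum_{j=2}^{\lceil s\rceil}U_j-\hat J^{-1}\sum_Sc_SR(\bar e_S)+\sum_Sc_S\zeta(\bar e_S), \tag{A.7}$$
where $U_j$ is the average of $D_j[e_{i_1},\dots,e_{i_j}]$ over distinct indices.

For a unit vector $u$, the variable $u^TD_j[e_1,\dots,e_j]$ is the inner product of $e_1$ with a vector that is independent of $e_1$ and has norm at most $C|e_2|\cdots|e_j|$. So for $t\ge2$,
$$\|U_j\|_*\le C\rho\,\|e^{(t)}\|_* . \tag{A.8}$$
Bounding the other terms of (A.7) by Lemma A.2, (A.3) and (A.5), we get
$$\|e^{(t+1)}\|_*\le C\big(\nu+\rho^{1/4}\|e^{(t)}\|_*\big)\qquad(t\ge2).$$
We have $\|e^{(2)}\|_*\le C\rho$ and $p\ge s$. Iterating $4p$ times therefore gives
$$\|e^{(T-1)}\|_*\le C\nu. \tag{A.9}$$

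**Step 3: the last stage.** Take $t=T-1$ in (A.7). By (A.3), (A.8) and (A.9), the terms involving $B$, $U_j$ and $\zeta$ have $\|\cdot\|_*$-norm at most $C\rho^{1/4}\nu$. We now show that $R(\bar e_S)$ is deterministic to the same accuracy.

Let $M=|S|m$. Let $\bar\xi$ be the mean of the $M$ vectors $\xi_i$ in the last blocks of the copies indexed by $S$. Lemma A.2(ii), (A.2), (A.5) and (A.6) give
$$\|R(\bar e_S)-R(\bar\xi)\|_2\le C\big\|(|\bar e_S|+|\bar\xi|)^s\big\|_6\,\|\bar e_S-\bar\xi\|_3\le C\rho^{s+5/4}.$$

Put $\bar\xi^{-i}=\bar\xi-\xi_i/M$. For a unit vector $u$, Lemma A.2(ii) gives
$$u^T\{R(\bar\xi)-R(\bar\xi^{-i})\}=\frac{u^T\nabla R(\bar\xi^{-i})\xi_i}M+O\bigg\{\Big(|\bar\xi^{-i}|+\frac{|\xi_i|}M\Big)^{s-1/2}\Big(\frac{|\xi_i|}M\Big)^{3/2}\bigg\}.$$
Since $\xi_i$ is independent of $\bar\xi^{-i}$, the first term has $L^2$-norm at most $C\rho^s/n$. Since $\|\xi_i/M\|_q\le C_q\rho n^{-1/2}$, the second has $L^2$-norm at most $C\rho^{s+1}n^{-3/4}$.

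The Efron–Stein inequality bounds the variance of $u^TR(\bar\xi)$ by the sum over $i$ of the mean squares of these differences. Hence
$$\|R(\bar\xi)-ER(\bar\xi)\|_*\le C(\rho^sn^{-1/2}+\rho^{s+1}n^{-1/4})\le C\rho^{1/2}\nu.$$
We have shown that
$$\Big\|e^{(T)}-\bar\xi_{\mathcal B}+\hat J^{-1}\Psi(0)+\hat J^{-1}\sum_kw_kER(\bar\xi_{(km)})\Big\|_*\le C\rho^{1/4}\nu. \tag{A.10}$$

**Step 4: the second composition.** Write $m_l=(L+l)g$. We claim that, for each $k\le p$,
$$\Big|\sum_lv_lER(\bar\xi_{(km_l)})\Big|\le Ch^{s+1}. \tag{A.11}$$

Let $D$ be $j$-linear with $1\le j<L$. Grouping index tuples by their pattern of coincidences gives
$$ED[\bar\xi_{(M)},\dots,\bar\xi_{(M)}]=\sum_{b=1}^j\alpha_bM^{-j}(M)_b,$$
where the $\alpha_b$ do not depend on $M$. Also $\alpha_j=0$, because $E\xi_i=0$. The expectation is therefore a polynomial in $1/M$ of degree less than $L$ with no constant term. By (3.1), the polynomial $R_1$ of Lemma A.2(iii) contributes zero to (A.11).

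Since $L\le\log n$, (A.2) gives $E|\bar\xi_{(km_l)}|^L\le(C_1\rho)^L$. Using (3.2), $h=A\rho/\sqrt L$ and $L^L/L!\le3^L$, the contribution of $R_2$ is at most
$$Ch^{s+1}\,11^L\,\frac{(\sqrt2\,\kappa C_1L/A)^L}{L!}\le Ch^{s+1}\Big(\frac{33\sqrt2\,\kappa C_1}A\Big)^L.$$
This proves (A.11) with $A_0=33\sqrt2\,\kappa C_1$.

**Step 5: conclusion.** Averaging over the rotations turns $\bar\xi_{\mathcal B}$ into the mean $\bar\xi_{\rm all}$ of all $n'$ vectors on the circle. This mean does not depend on $l$, and neither does $\Psi(0)$. Thus the weights $v_l$, which sum to one, do not amplify either term.

Since $11^L\le\rho^{-1/8}$, (A.10) and (A.11) give
$$\|\tilde\beta-\beta-\bar\xi_{\rm all}\|_*\le C(h^{s+1}+\rho^{1/8}\nu)\le C(h^{s+1}+\rho^{1/8}n^{-1/2}).$$
The last step uses $\rho^{1/8}L^{(s+1)/2}\to0$.

If $d\ge\log n$, then $h^2\le Cd/\{n\log(n/d)\}$. Otherwise $h^2\le C/n$, and $h^{s+1}=o(n^{-1/2})$. Also $a^T\bar\xi_{\rm all}=\Lambda_n+o_p(n^{-1/2})$, because $\|\hat J^{-1}-J^{-1}\|\le C\rho^{1/4}$, the matrix $\hat J$ is independent of the circle, and $n'/n\to1$. With Lemma A.1, this proves the representation.

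The summands of $\Lambda_n$ have bounded third moments, and $\sigma^2$ is bounded above and away from zero. The Berry–Esseen theorem thus applies uniformly. Given the pilots, $\hat\sigma^2$ has variance $O(1/n)$. Its mean is $\sigma^2+o(1)$, by (A.1) and the boundedness of $f$. Finally, if $d=o(n^{s/(s+1)}\log n)$, then $\log(n/d)\asymp\log n$, and the last term of the representation is $o_p(n^{-1/2})$. $\square$

### A.3 Proof of Theorem 4.2

**Step 1: two families of laws.** Let $f_0$ be the standard Cauchy density, shifted so that its distribution function satisfies $F_0(0)=\tau$. All its derivatives are bounded, $f_0\le1$, and $|(\log f_0)'|\le1$.

Let $\omega$ be a real Schwartz function with $\omega(0)=1$ whose Fourier transform is supported in $\{1\le|t|\le2\}$. For a constant $c_0\in(0,1]$ to be chosen, put
$$r=c_0\Big(\frac dn\Big)^{1/2},\qquad\lambda=\frac r{\sqrt{12\log n}},\qquad\delta=\lambda^{s+1}.$$
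For $v=\pm1$, define
$$G_v(t)=\{\tau-F_0(\delta v)\}\,\omega\Big(\frac{t-\delta v}\lambda\Big),\qquad g_v=G_v'.$$

The factor in braces is at most $\delta$ in absolute value. Hence $|g_v|\le C\lambda^sf_0$, $\int g_v=0$, and the Hölder norm of order $s$ of $g_v$ is at most $C$. Since $\lambda\to0$, the function $f_0+g_v$ is a positive density. Its $\tau$-quantile is $\delta v$. Because $s\ge1/2$, we also have
$$\int(1+t^2)g_v(t)^2\,dt\le\frac{C\delta^2}\lambda=C\lambda^{2s+1}\le Cr^2. \tag{A.12}$$

Let $\gamma$ be uniform on $\{\pm r/\sqrt{d-1}\}^{d-1}$, and let $Y=Z^T\gamma+\eta$. Define two laws for each $\gamma$.

- Under $P^0_\gamma$, the conditional density of $\eta$ given $X$ is $f_0$. Then $\beta=(0,\gamma^T)^T$ and $\varepsilon=\eta$.
- Under $P^1_\gamma$, it is $f_0+g_V$. Then $\beta=(\delta,\gamma^T)^T$ and $\varepsilon=\eta-\delta V$.

For a suitable $\kappa_0(s,\tau)$, all these laws belong to $\mathcal P$ and have the properties stated in the theorem.

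We interpolate between the two priors one observation at a time. Let $Q_i$ be the law of the sample when $\gamma$ is drawn from its prior, the first $i$ observations follow $P^1_\gamma$, and the others follow $P^0_\gamma$. It suffices to prove
$${\rm TV}(Q_{i-1},Q_i)\le Cn^{-2}\qquad(1\le i\le n). \tag{A.13}$$

Fix $i$, and let $W$ consist of all observations except the $i$th. The joint law of $(\gamma,W)$ is the same in the two experiments. Let $\Pi(\cdot|W)$ be the posterior of $\gamma$. Let $\gamma'$ be a draw from it that is conditionally independent of $\gamma$ given $W$.

**Step 2: the posterior is spread out.** For either $j\in\{0,1\}$ and every $\gamma$, the bound on $(\log f_0)'$ gives
$$\chi^2(P^j_\gamma,P^0_0)\le2E\big\{\exp(|Z^T\gamma|)-1\big\}^2+2E\int\frac{g_V(y-Z^T\gamma)^2}{f_0(y)}\,dy\le C_2r^2.$$
The last inequality uses $Z^T\gamma\sim N(0,r^2)$, (A.12), and $1/f_0(t+z)\le C(1+t^2)(1+z^2)$. The constant $C_2$ does not depend on $c_0$.

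Consider a reference law for $(\gamma,W,\gamma')$. Under it, $\gamma$ has its prior, $W$ is an independent sample from $P^0_0$, and $\gamma'$ is drawn from the same kernel $\Pi(\cdot|W)$. The likelihood ratio of the actual law to the reference law has second moment at most $(1+C_2r^2)^n\le\exp(C_2c_0^2d)$.

The event $|\gamma-\gamma'|<r$ means that fewer than a quarter of the coordinates differ. Under the reference law, $\gamma$ is uniform and independent of $\gamma'$. Hoeffding's inequality bounds the probability of the event by $\exp\{-(d-1)/8\}$. By the Cauchy–Schwarz inequality, under the actual law,
$$P(|\gamma-\gamma'|<r)\le\exp\Big\{\frac{C_2c_0^2d}2-\frac{d-1}{16}\Big\}\le\exp(-d/32)\le n^{-6}, \tag{A.14}$$
once $c_0$ is small enough. The last inequality uses $d\ge(\log n)^2$.

**Step 3: changing one observation.** The covariate $X_i=(V,Z^T)^T$ is independent of $(\gamma,W)$. The conditional densities of $Y_i$ given $(W,X_i)$ under $Q_i$ and $Q_{i-1}$ therefore differ by
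$$H(y)=\int g_V(y-Z^T\gamma)\,\Pi(d\gamma|W).$$
Thus $2\,{\rm TV}(Q_{i-1},Q_i)=E\int|H(y)|\,dy$.

Because $Z$ is standard normal,
$$E\Big|\int\exp({\rm i}tZ^T\gamma)\,\Pi(d\gamma|W)\Big|^2=E\exp\Big(-\frac{t^2|\gamma-\gamma'|^2}2\Big).$$
The Fourier transform of $g_v$ vanishes for $|t|<1/\lambda$, and $V$ is independent of $(Z,W)$. Plancherel's identity, (A.12) and (A.14) now give
$$E\int H^2\le\Big(\max_v\int g_v^2\Big)\,E\exp\Big(-\frac{|\gamma-\gamma'|^2}{2\lambda^2}\Big)\le Cn^{-6},$$
since $r^2/(2\lambda^2)=6\log n$. Splitting the integral at $|y|=n$, we obtain
$$E\int|H|\le\Big(2n\,E\int H^2\Big)^{1/2}+\frac1{n^2}E\int y^2|g_V(y-Z^T\gamma)|\,dy\le Cn^{-2}.$$
This proves (A.13). Summing over $i$ gives ${\rm TV}(Q_0,Q_n)\le C/n$. $\square$

### A.4 Proof of Theorem 4.3

The upper bound in (1) and the sufficiency in (2) and (3) follow from Theorem 4.1, because $\log(n/d)\asymp\log n$ in each case.

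The class $\mathcal P$ is invariant under orthogonal transformations of $X$. For the converses we may therefore take $a^T\beta=\beta_1$. When $d\ge(\log n)^2$, Theorem 4.2 shows that every estimator satisfies
$$\sup_{P\in\mathcal P}P(|\hat\theta-\beta_1|\ge\delta/2)\ge\frac{1-{\rm TV}(Q_0,Q_n)}2\ge\frac12-\frac Cn. \tag{A.15}$$

For (1), compare also the models $Y=\eta$ and $Y=tV+\eta$, where $\eta\sim f_0$ is independent of $X$. Their one-observation $\chi^2$-divergence is at most $\{\exp(t)-1\}^2$. If $t$ is a small multiple of $n^{-1/2}$, the two sample laws are within total variation distance $1/3$. Every estimator then errs by at least $t/2$, with probability at least $1/3$, under one of them.

Use this bound when $n^{-1/2}$ is the larger term of $\psi_n$. Otherwise $d\ge n^{1/3}\log n$, and (A.15) applies. This proves (1).

For (2), suppose that $d/(n^{s/(s+1)}\log n)\to\infty$ along a subsequence. Then $\sqrt n\,\delta\to\infty$ along it, and (A.15) rules out uniform root-$n$ consistency.

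For (3), suppose that this ratio is bounded away from zero along a subsequence. Then so is $\sqrt n\,\delta$. Uniform asymptotic normality with bounded $\sigma_n(P)$ would imply, for some $c_3>0$ and all large $n$ in the subsequence,
$$Q_0(\hat\theta\le\delta/2)\ge\frac12+c_3,\qquad Q_n(\hat\theta\le\delta/2)\le\frac12-c_3 .$$
This contradicts ${\rm TV}(Q_0,Q_n)\le C/n$. $\square$

## REFERENCES

Arellano, M., Higgins, A. and Weidner, M. (2026), "Quantile methods in large panels with fixed effects", arXiv:2610.38665.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021), "Understanding the under-coverage bias in uncertainty estimation", *Advances in Neural Information Processing Systems*, **34**.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021), "Continuous LWE", *Proc. 53rd ACM Symposium on Theory of Computing*.

Cai, T. T. and Low, M. G. (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Ann. Statist.*, **39**, 1012–1041.

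Carroll, R. J. and Hall, P. (1988), "Optimal rates of convergence for deconvolving a density", *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

El Karoui, N. and Purdom, E. (2018), "Can we trust the bootstrap in high-dimensions? The case of linear models", *J. Mach. Learn. Res.*, **19**, 1–66.

Fan, J. (1991), "On the optimal rates of convergence for nonparametric deconvolution problems", *Ann. Statist.*, **19**, 1257–1272.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023), "Smoothed quantile regression with large-scale inference", *J. Econometrics*, **232**, 367–388.

He, X. and Shao, Q.-M. (2000), "On parameters of increasing dimensions", *J. Multivariate Anal.*, **73**, 120–135.

Horowitz, J. L. (1998), "Bootstrap methods for median regression models", *Econometrica*, **66**, 1327–1351.

Koenker, R. and Bassett, G. (1978), "Regression quantiles", *Econometrica*, **46**, 33–50.

Koltchinskii, V. and Li, M. (2023), "Functional estimation in high-dimensional and infinite-dimensional models", arXiv preprint.

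Koltchinskii, V. and Zhilova, M. (2021), "Efficient estimation of smooth functionals in Gaussian shift models", *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351–386.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function", *Probab. Theory Related Fields*, **113**, 221–253.

Lin, L., Li, F., Wang, K. and Zhu, L. (2013), "Asymptotic composite estimation", arXiv preprint.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024), "When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators", arXiv preprint.

Mammen, E. (1996), "Empirical process of residuals for high-dimensional linear models", *Ann. Statist.*, **24**, 307–335.

Pan, X. and Zhou, W.-X. (2021), "Multiplier bootstrap for quantile regression: non-asymptotic theory under random design", *Information and Inference*, **10**, 813–861.

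Portnoy, S. (1986), "Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters", *Ann. Statist.*, **14**, 1152–1170.

Powell, J. L. (1991), "Estimation of monotonic regression models under quantile restrictions", in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Quenouille, M. H. (1956), "Notes on bias in estimation", *Biometrika*, **43**, 353–360.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971), "On bias reduction in estimation", *J. Amer. Statist. Assoc.*, **66**, 524–533.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices", in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 210–268.

Welsh, A. H. (1989), "On M-processes and M-estimation", *Ann. Statist.*, **17**, 337–361.

Zhang, Y., Liu, L. and Zhang, Z. (2026), "Higher-order debiased estimators for general treatment models", arXiv:2606.01706.
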